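# Harmonic Hashing: Tight Bounds for Very Sparse Oblivious $k$-Means Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse random projections are among the cheapest ways to shrink the input of $k$-means clustering. Liu, Shen and Tsang [1] state that one non-zero per feature and $\mathcal O(k/\epsilon^2)$ dimensions give a $(1+\epsilon)$-approximation with constant probability. Birthday collisions rule this out, so we ask what additional non-zeros can buy. Fix $\eta\in(0,1)$, let $\epsilon$ and the failure probability $\delta$ be small, and let the number of features be large. For $s\le(1-\eta)/\epsilon$ non-zeros per feature and $k\ge\max\{4,\log 2s\}$, we prove that the optimal dimension of a data-oblivious linear embedding is

$$\Theta_\eta\Big(\frac{k^2}{\epsilon^2\,\delta\,\log 2s}\Big).$$

The upper bound splits each feature into copies with harmonic weights before hashing. The lower bound allows arbitrary real entries and arbitrary dependence among them. For $k\ge\max\{4,\log^2 2s\}$ the same formula is optimal for oblivious subspace embeddings, which closes a gap left by Li and Liu. The sparsity threshold for $k$-means is sharp: $\lceil(1+\eta)/\epsilon\rceil$ non-zeros per feature achieve dimension $\mathcal O_\eta(k/(\epsilon^2\delta))$.

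## 1 Introduction

The running time of $k$-means clustering grows with the number of features. A standard remedy replaces the data $X\in\mathbb R^{n\times d}$ by $XR'$, where $R\in\mathbb R^{m\times d}$ is drawn without looking at $X$. For dense $R$, [2] obtain accuracy $2+\epsilon$ with $m=\mathcal O(k/\epsilon^2)$, and [3] improve the accuracy to $1+\epsilon$. Then [4] reduce the dimension to $\mathcal O(\log(k/(\epsilon\delta))/\epsilon^2)$.

If $R$ has $s$ non-zeros per column, the product takes $\mathcal O(s\cdot nnz(X))$ operations. The extreme case $s=1$ is CountSketch, for which $\mathcal O(k^2/(\epsilon^2\delta))$ dimensions suffice [3, 5]. Theorem 1 of [1] states that a dimension linear in $k$ suffices for the same matrix. Section 4 shows that this is incorrect, using the birthday obstruction known from [6]. It remains to ask how close any sparse embedding can come to that statement.

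The closest earlier lower bounds concern subspace embeddings, which must preserve every vector of a $k$-dimensional subspace. Following Nelson and Nguyen [6, 7], Li and Liu prove the tight bound $\Omega(k^2/(\epsilon^2\delta))$ for $s=1$ [8]. For $s$ up to a constant multiple of $1/\epsilon$, they prove $\Omega(k^2/(\epsilon^2s^{1+\mathcal O(\delta)}))$ [9]. This is the strongest bound we know of in that range, and it leaves room for a polynomial saving in $s$. For larger $s$, sparse Johnson–Lindenstrauss transforms become available [10, 11], and $s=\mathcal O(\log(k/\delta)/\epsilon)$ gives subspace embeddings of optimal dimension [12].

Table 1: Dimension of sparse oblivious embeddings. Here $\eta\in(0,1)$ is fixed. The $\Theta$ bounds assume $k\ge4$, small $\epsilon,\delta$, and $d\ge C_\eta k^2/(\epsilon^2\delta)$. The last row assumes $\epsilon\le\eta/4$.

| SOURCE | TASK | NON-ZEROS $s$ | DIMENSION |
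|---|---|---|---|
| [3, 5] | $k$-means, subspaces | $1$ | $\mathcal O(\frac{k^2}{\epsilon^2\delta})$ |
| [8] | subspaces | $1$ | $\Omega(\frac{k^2}{\epsilon^2\delta})$ |
| [9] | subspaces | $\le c/\epsilon$ | $\Omega(\frac{k^2}{\epsilon^2s^{1+\mathcal O(\delta)}})$ |
| THIS PAPER | $k$-means, $k\ge\log 2s$ | $\le(1-\eta)/\epsilon$ | $\Theta(\frac{k^2}{\epsilon^2\delta\log 2s})$ |
| THIS PAPER | subspaces, $k\ge\log^2 2s$ | $\le(1-\eta)/\epsilon$ | $\Theta(\frac{k^2}{\epsilon^2\delta\log 2s})$ |
| THIS PAPER | $k$-means | $\lceil(1+\eta)/\epsilon\rceil$ | $\mathcal O(\frac{k}{\epsilon^2\delta})$ |

This paper shows that, under the conditions of Table 1, the best possible saving over CountSketch is a factor $\Theta(\log 2s)$. The lower bound holds even if the embedding only has to deliver one good clustering.

The logarithm has a simple source. We prove a Welch-type inequality for sparse vectors. It says that inner products of size between about $1/s$ and $1$ must contribute $\Omega(1/m)$ to the mean squared inner product of two columns. This range contains about $\log 2s$ dyadic scales. Harmonic weights spread the contribution over these scales, and data points with harmonic coordinates show that nothing better is possible.

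Section 2 gives the definitions, the algorithm and the theorems. Section 3 contains the proofs, Section 4 the counterexample, and Section 5 our conclusions.

## 2 Sparse Oblivious $k$-Means Embeddings

### 2.1 $\epsilon$-Approximation Guarantees

A prime denotes transposition, $nnz$ counts non-zeros, and $\log$ has base 2. We write $\|\cdot\|$ for the Euclidean or spectral norm, $t_+=\max\{t,0\}$, and $H_s=\sum_{p=1}^s1/p=\Theta(\log 2s)$.

As in [1], a partition of the rows of $X$ into $k$ non-empty clusters is encoded by its normalized indicator matrix $D\in\mathbb R^{n\times k}$. Its cost is $\mathrm{cost}_X(D)=\|X-DD'X\|_F^2$, and $\mathrm{OPT}$ is the least cost on $X$.

**Definition 1.** *We consider three guarantees for a random matrix $R\in\mathbb R^{m\times d}$. Each must hold with probability at least $1-\delta$ for every fixed input.*

*(A) All costs. Given $X$, there is $\tau\ge0$ such that for all $D$,*
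$$(1-\epsilon)\,\mathrm{cost}_X(D)\le \mathrm{cost}_{XR'}(D)+\tau\le(1+\epsilon)\,\mathrm{cost}_X(D).$$

*(B) Optimal clustering. Given $X$, every optimal clustering $\hat D$ of $XR'$ has $\mathrm{cost}_X(\hat D)\le(1+\epsilon)\mathrm{OPT}$.*

*(C) Subspace. Given a subspace of dimension at most $k$, all its vectors satisfy $\big|\|Rx\|^2-\|x\|^2\big|\le\epsilon\|x\|^2$.*

Guarantee (A) is Definition 2 of [1]. Guarantee (B) is the promised output of their algorithm when the embedded problem is solved exactly. Applying (A) to $\hat D$ and to an optimal clustering of $X$ shows that (A) with $\epsilon/3$ implies (B) with $\epsilon$.

### 2.2 Harmonic Hashing

---
**Algorithm 1** Split and Hash

**Input:** $X\in\mathbb R^{n\times d}$, integers $k,m$, and weights $a_1,\dots,a_s\ge0$ with $\sum_pa_p^2=1$.

1. For each *copy* $(i,p)\in[d]\times[s]$, draw a bucket $h(i,p)\in[m]$ and a sign $\sigma_{(i,p)}$, all uniformly and independently.
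2. Let column $i$ of $R$ be $\sum_pa_p\sigma_{(i,p)}e_{h(i,p)}$.
3. Cluster the rows of $XR'$.

---

With $s=1$ this is the algorithm of [1]. With *equal weights* $a_p^2=1/s$ it is the transform of Dasgupta, Kumar and Sarlós [10]. We introduce the *harmonic weights* $a_p^2=1/(pH_s)$.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $k\ge4$, $0<\epsilon,\delta\le c$, $1\le s\le(1-\eta)/\epsilon$ and $d\ge Ck^2/(\epsilon^2\delta)$. If a random matrix $R\in\mathbb R^{m\times d}$ always has $nnz(R)\le sd$ and satisfies any one of (A), (B), (C), then*
$$m\ge\frac{c\,k^2}{\epsilon^2\delta\log 2s}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all integers $k,s\ge1$ and all $\epsilon,\delta\in(0,1)$, Algorithm 1 with harmonic weights satisfies*

*(i) (A) with $\tau=0$, and (B), if $m\ge C\big(\frac{k^2}{\epsilon^2\delta H_s}+\frac{k}{\epsilon^2\delta}\big)$;*

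*(ii) (C), if $m\ge C\big(\frac{k^2}{\epsilon^2\delta H_s}+\frac{k^{3/2}}{\epsilon^2\sqrt\delta}\big)$.*

**Theorem 3.** *Let $\eta,\delta\in(0,1)$, $0<\epsilon\le\eta/4$ and $s=\lceil(1+\eta)/\epsilon\rceil$. Algorithm 1 with equal weights satisfies (A) with $\tau=0$, and (B), if $m\ge C_\eta k/(\epsilon^2\delta)$.*

**Remark.** Theorem 2(i) matches Theorem 1 when $k\ge\log 2s$, and Theorem 2(ii) does so when $k/\delta\ge\log^2 2s$. Theorem 1 restricts only the average column sparsity. For small fixed $\epsilon,\delta$ and large $k,d$, Theorems 1 and 3 show that the dimension $\mathcal O(k/\epsilon^2)$ of [1] is impossible with $(1-\eta)/\epsilon$ non-zeros per feature and possible with $\lceil(1+\eta)/\epsilon\rceil$.

## 3 Proofs

For $R$ from Algorithm 1, let $E=R'R-\mathbf I_d$. Splitting $u$ into $\tilde u_{(i,p)}=a_pu_i$ preserves inner products. Hence
$$u'Ev=\sum_{\pi=\{\alpha,\omega\}}\sigma_\pi\chi_\pi(\tilde u_\alpha\tilde v_\omega+\tilde u_\omega\tilde v_\alpha).\tag{1}$$
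Here $\pi$ ranges over pairs of distinct copies, $\sigma_\pi=\sigma_\alpha\sigma_\omega$, and $\chi_\pi$ indicates the *collision* $h(\alpha)=h(\omega)$. The summands have mean zero and are uncorrelated, which gives the standard bound
$$\mathbb E(u'Ev)^2\le2\|u\|^2\|v\|^2/m.\tag{2}$$

### 3.1 Proof of Theorem 1

We begin with the inequality for sparse vectors. Its case $\theta=0$ is the Welch bound [13].

**Lemma 1.** *Let $u,v\in\mathbb R^m$ be independent samples from one finitely supported distribution, and let $\theta\ge0$. Then*
$$\mathbb E\big(|\langle u,v\rangle|-\theta\big)_+^2\ge\frac1m\big(\mathbb E\|u\|^2-\theta\,\mathbb E\,nnz(u)\big)_+^2.$$

*Proof.* Let $\Sigma=\mathbb E uu'$ and $p_b=\Pr(u_b\ne0)$. Put $\lambda_b=(1-\theta p_b/\Sigma_{bb})_+\in[0,1]$, with $\lambda_b=0$ if $\Sigma_{bb}=0$. Write $z=\langle u,v\rangle$ and $\phi=\sum_b\lambda_bu_bv_b$. Pointwise,
$$(|z|-\theta)_+^2\ge2(|z|-\theta)_+|\phi|-\phi^2\ge2z\phi-\phi^2-2\theta|\phi|.$$
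By independence, and by Cauchy–Schwarz in the second line,
$$\mathbb E(2z\phi-\phi^2)=\sum_{a,b}(\lambda_a+\lambda_b-\lambda_a\lambda_b)\Sigma_{ab}^2\ge\sum_b(2\lambda_b-\lambda_b^2)\Sigma_{bb}^2,$$
$$\mathbb E|\phi|\le\sum_b\lambda_b(\mathbb E|u_b|)^2\le\sum_b\lambda_bp_b\Sigma_{bb}.$$
Substituting the value of $\lambda_b$ gives $\mathbb E(|z|-\theta)_+^2\ge\sum_b(\Sigma_{bb}-\theta p_b)_+^2$. Cauchy–Schwarz over the $m$ coordinates finishes the proof. $\square$

For the rest of this subsection, set
$$\xi=(1+\tfrac\eta2)\epsilon,\qquad\theta=\frac{1-\eta/2}{s},\qquad L=1+2\ln\frac1\theta,\qquad\gamma=\frac{\eta^4}{2^{15}},$$
$$\ell=\Big\lfloor\frac{k-1}3\Big\rfloor,\qquad\Delta=\min\Big\{\frac1{\ell^2},\frac1{\xi^2Lm}\Big\}.$$
Then $\xi\le\theta<1$, $L=\mathcal O(\log 2s)$ and $\ell\ge k/6$. We assume $\epsilon\le\gamma/2$, so that $\xi\le\gamma$.

**The hard vectors.** We use two unit vectors as *profiles*. The first is $x^{(1)}=(1)$. For the second, note that $\xi^2L\le\xi^2(1+2\ln(1/\xi))\le1$, and define positive numbers $\bar x_j$ by
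$$\bar x_j^2=\min\Big\{\frac1{Lj},\frac{\xi^2}{\theta^2}\Big\},\qquad1\le j\le\Big\lfloor\frac1{\xi^2L}\Big\rfloor.$$
Comparison with the integral over $[0,1/(\xi^2L)]$ gives $\|\bar x\|^2\le(1+\ln\theta^{-2})/L=1$. Let $x^{(2)}=\bar x/\|\bar x\|$.

Let $n_q(z)$ count the indices $j$ with $|z|x_j^{(q)}>\xi$. If $\theta<|z|\le1$, then $n_1(z)=1$, and $n_2(z)$ counts every positive integer $j<z^2/(\xi^2L)$. Therefore
$$n_1(z)+n_2(z)\ge\frac{z^2}{\xi^2L}\qquad\text{for }\theta<|z|\le1.\tag{3}$$

A random vector of *type* $q$ is $y=\sum_j\sigma_jx_j^{(q)}e_{t_j}$, with independent uniform indices $t_j\in[d]$ and signs $\sigma_j$. Thus a vector of type 1 is a signed basis vector. A *test* picks $q\in\{1,2\}$ uniformly. It then draws, independently, vectors $u_1,\dots,u_\ell$ of type 1, vectors $y_1,\dots,y_\ell$ of type $q$, and a vector $y_0$ whose type is a fresh uniform choice.

**Lemma 2.** *Fix $R\in\mathbb R^{m\times d}$ with $nnz(R)\le sd$. Suppose a set $G$ of at least $(1-2\gamma)d$ columns have squared norm in $[1-\gamma,1]$. Let $\mathcal B\subset\mathbb R^d$ have probability at most $\gamma$ under each type. Then, with probability $\Omega_\eta(\ell^2\Delta)$, the test has indices $a,b\in[\ell]$ with*
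$$\|Ru_a\|\le1,\qquad y_b\notin\mathcal B,\qquad|\langle Ru_a,Ry_b\rangle|>\xi.$$

*Proof.* Let $r_i$ be the columns of $R$ and $z_{it}=\langle r_i,r_t\rangle$. Set $K_{it}=n_1(z_{it})+n_2(z_{it})$. Below, $i$ and $t$ are independent and uniform in $[d]$.

**Capping the degrees.** Large inner products might concentrate on a few columns, so we thin them out. Consider symmetric matrices $w\in[0,1]^{d\times d}$, supported on $G\times G$, such that
$$\mathbb E_t\,w_{it}K_{it}\le\Delta\quad\text{for every }i.\tag{4}$$
Choose one that maximizes $\mu=\mathbb E\,w_{it}K_{it}$. We claim that $\mu\ge\eta^2\Delta/16$.

This is clear if at least $\eta d/16$ of the constraints (4) are tight. Otherwise let $G_0$ consist of the members of $G$ whose constraint is slack. By maximality, $w_{it}K_{it}=K_{it}$ on $G_0\times G_0$. The random vector $u=r_i\mathbf 1[i\in G_0]$ satisfies
$$\mathbb E\|u\|^2\ge(1-\gamma)(1-2\gamma-\eta/16)\ge1-\eta/4,\qquad\theta\,\mathbb E\,nnz(u)\le1-\eta/2.$$
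Eq.(3) and Lemma 1 give $\mu\ge\eta^2/(16\xi^2Lm)$, which proves the claim.

Hence $\mathbb E\,w_{it}n_q(z_{it})\ge\eta^2\Delta/32$ for some $q$. We condition on the test choosing this $q$, which costs a factor $1/2$, and write $x=x^{(q)}$.

**One pair.** For $u=\pm e_i$ of type 1 and $y=\sum_j\sigma_jx_je_{t_j}$ of type $q$, define
$$f=\sum_jw_{it_j}\mathbf 1\big[|z_{it_j}|x_j>\xi\big].$$
Then $\mathbb Ef\ge\eta^2\Delta/32$, and
$$\mathbb E_yf\le\Delta\ \text{ for every }i,\qquad\mathbb Ef^2\le2\Delta,\qquad\mathbb E_y(\mathbb E_if)^2\le2\Delta^2.\tag{5}$$
The first bound follows from (4). For the second, given $i$, the variable $f$ is a sum of independent terms in $[0,1]$ with total mean at most $\Delta\le1$. For the third, (4) and the symmetry of $w$ show that $\mathbb E_if$ is a sum of independent terms in $[0,\Delta]$ with total mean at most $\Delta$.

Let $f^*=f$ if $|\langle Ru,Ry\rangle|>\xi$ and $y\notin\mathcal B$, and let $f^*=0$ otherwise. The value of $f$ does not depend on the signs. When $f>0$, the sum $\langle r_i,Ry\rangle=\sum_j\sigma_jx_jz_{it_j}$ has a coefficient of magnitude greater than $\xi$. For at least one choice of that coefficient's sign, the sum has magnitude greater than $\xi$. By (5) and Cauchy–Schwarz,
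$$\mathbb Ef^*\ge\tfrac12\mathbb Ef-\mathbb E\big[f\,\mathbf 1[y\in\mathcal B]\big]\ge\frac{\eta^2\Delta}{64}-\sqrt{2\gamma}\,\Delta=\frac{\eta^2\Delta}{128}.$$

**All pairs.** Let $T$ be the sum of $f^*$ over the $\ell^2$ pairs $(u_a,y_b)$. Expand $T^2$ according to which indices coincide. Since $f^*\le f$ and $\ell^2\Delta\le1$, Eq.(5) gives
$$\mathbb ET^2\le2\ell^2\Delta+\ell^3\Delta^2+2\ell^3\Delta^2+\ell^4\Delta^2\le6\ell^2\Delta.$$
So $\Pr(T>0)\ge(\mathbb ET)^2/\mathbb ET^2=\Omega_\eta(\ell^2\Delta)$. A pair with $f^*>0$ has $i\in G$, and therefore has all three properties. $\square$

*Proof of Theorem 1.* Put $\beta=\eta/8$. Call a test *regular* if the Gram matrix of its $2\ell+1\le k$ vectors is entrywise within $\beta\epsilon$ of the identity. Given their types, these vectors are the images of orthonormal vectors under a CountSketch with $d$ rows. By (2) and Chebyshev's inequality, the test is irregular with probability at most $2k^2/(d\beta^2\epsilon^2)\le\delta$.

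For each guarantee we define an event, "the test *exposes* $R$", with two properties:

- Every fixed $R$ with $nnz(R)\le sd$ is exposed with probability at least $c_1\ell^2\Delta$, where $c_1>0$ depends only on $\eta$.
- A regular test determines an input on which every matrix that it exposes fails.

Drawing $R$ and the test independently then gives $c_1\ell^2\Delta\le2\delta$. For $\delta<c_1/2$ this excludes $\Delta=\ell^{-2}$. Hence $m\ge c_1\ell^2/(2\xi^2L\delta)$, as required.

**Guarantees (A) and (C).** Say that $R$ is exposed if $\big|\|Ru_1\|^2-1\big|>\epsilon$, or if $|\langle Ru_a,Ry_b\rangle|>\xi$ for some $a,b\in[\ell]$.

If at least $\gamma d$ columns have squared norm outside $[1-\epsilon,1+\epsilon]$, this happens with probability at least $\gamma$. Otherwise Lemma 2 applies to $R/\sqrt{1+\epsilon}$ with $\mathcal B=\emptyset$. This proves the first property.

For the second, take the $3\ell+1\le k$ points $0,u_a,\pm y_b$ ($a,b\in[\ell]$) of a regular test. For (C), the input is their span. For (A), pad them to $k$ distinct points and include each point twice. The clustering of cost zero forces $\tau=0$. Moving one copy of a point $v$ to the cluster of another point $\bar v$ gives a clustering of cost $\frac23\|v-\bar v\|^2$.

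In both cases, a successful $R$ preserves all squared distances among these points within $1\pm\epsilon$. So $\big|\|Ru_1\|^2-1\big|\le\epsilon$, and polarization gives
$$|\langle Ru_a,Ry_b\rangle|\le|\langle u_a,y_b\rangle|+\tfrac\epsilon2(\|u_a\|^2+\|y_b\|^2)\le(1+2\beta)\epsilon<\xi.$$
Thus a successful $R$ is not exposed.

**Guarantee (B).** Say that $R$ is exposed if, for some $a,b\in[\ell]$ and some sign,
$$\|R(u_a\pm y_b)\|^2\le2(1-\xi)\|Ry_0\|^2.$$
Let $\rho\ge0$ be the least number such that $\Pr(\|Ry\|^2>\rho)\le\gamma$ under both types. By minimality, $\|Ry_0\|^2\ge\rho$ with probability at least $\gamma/2$, independently of the rest of the test. It therefore suffices to show that, with probability $\Omega_\eta(\ell^2\Delta)$, some $a,b$ satisfy
$$\|Ru_a\|^2+\|Ry_b\|^2-2|\langle Ru_a,Ry_b\rangle|\le2(1-\xi)\rho.\tag{6}$$

Suppose first that at least $\gamma d$ columns have squared norm at most $(1-\gamma)\rho$. This includes the case $\rho=0$. With probability at least $\gamma^2/2$, we have $q=1$ and both $u_1$ and $y_1$ select such columns. Then (6) holds because $\xi\le\gamma$. In the remaining case, Lemma 2 applies to $R/\sqrt\rho$ with $\mathcal B=\{y:\|Ry\|^2>\rho\}$, and its conclusion implies (6). This proves the first property.

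For the second, take the $3\ell$ points $u_a,\pm y_b$ of a regular test. As in the Gaussian lower bound of [4], plant a slightly closer pair,
$$10e_1\qquad\text{and}\qquad10e_1+\sqrt{2(1-\xi)}\,y_0.$$
Add $20e_1,30e_1,\dots$ until there are $k+1$ points. A $k$-clustering now merges one pair and costs half its squared distance.

The planted pair has squared distance at most $2(1-\xi)(1+\beta\epsilon)$. Every other pair has squared distance at least $2(1-2\beta\epsilon)$. Since
$$(1+\epsilon)(1-\xi)(1+\beta\epsilon)\le(1-4\beta\epsilon)(1+\beta\epsilon)<1-2\beta\epsilon,$$
only the planted pair gives a $(1+\epsilon)$-approximation. If $R$ is exposed, another pair is at least as close after embedding. Some optimal clustering of the embedded points then violates (B). $\square$

### 3.2 Proof of Theorem 2

We exclude the few damaging collisions by a union bound and control the others by a fourth moment.

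Let $U\in\mathbb R^{d\times r}$ have orthonormal columns and rows $U_i'$, and put $u_{(i,p)}=a_pU_i$. Then $\sum_\alpha u_\alpha u_\alpha'=\mathbf I_r$. For a pair $\pi=\{\alpha,\omega\}$ and a fixed set $F$ of pairs, define
$$B_\pi=u_\alpha u_\omega'+u_\omega u_\alpha',\qquad b_\pi=2\|u_\alpha\|\|u_\omega\|,\qquad S_F=\sum_{\pi\in F}\sigma_\pi\chi_\pi B_\pi.$$
By (1), $S_F=U'EU$ whenever no pair outside $F$ collides.

**Lemma 3.** *For any weights, any $F$ and $m\ge r$,*
$$\mathbb E\,tr(S_F^4)\le\frac1m\sum_{\pi\in F}b_\pi^4+\frac{60r^3}{m^2}.$$

*Proof.* View pairs as edges. In the expansion of $S_F^4$, a term has non-zero mean only if every copy has even degree. There are three cases. We use that $B_\pi$ has Schatten 4-norm at most $b_\pi$.

① *One edge four times.* These terms contribute at most $m^{-1}\sum_Fb_\pi^4$.

② *Two distinct edges, twice each.* Both collide with probability $m^{-2}$. For symmetric $A,B$ we have $tr(ABAB)\le tr(A^2B^2)$. Moreover,
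$$\sum_\pi B_\pi^2\preceq2\sum_{\alpha,\omega}\|u_\omega\|^2u_\alpha u_\alpha'=2r\mathbf I_r.$$
These terms therefore contribute at most $3m^{-2}\,tr\big((\sum_\pi B_\pi^2)^2\big)\le12r^3/m^2$.

③ *A four-cycle.* Its four copies share a bucket with probability $m^{-3}$. By Hölder's inequality, the trace is at most $16\prod\|u_\alpha\|^2$, with the product over these copies. Each set of four copies gives $3\cdot4!$ terms, and the products sum to at most $r^4/4!$ over all such sets. The contribution is at most $48r^4/m^3\le48r^3/m^2$. $\square$

**Lemma 4.** *With harmonic weights and $m\ge r$,*
$$\Pr(\|U'EU\|>\epsilon)\le\frac{4r^2}{m\epsilon^2H_s}+\frac{60r^3}{m^2\epsilon^4}.$$

*Proof.* Let $F=\{\pi:b_\pi\le\epsilon\}$. Apply a union bound to collisions outside $F$, and Markov's inequality to $tr(S_F^4)$. The probability is at most
$$\frac1m\sum_\pi\min\{1,b_\pi^4/\epsilon^4\}+\frac{60r^3}{m^2\epsilon^4}.$$
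For $\pi=\{(i,p),(j,q)\}$ we have $b_\pi^2/\epsilon^2=A/q$, where $A=4\|U_i\|^2\|U_j\|^2/(\epsilon^2H_s^2p)$. Now
$$\sum_{q\ge1}\min\{1,A^2/q^2\}\le\int_0^\infty\min\{1,A^2/t^2\}\,dt=2A.$$
Summing $2A$ over $i,j,p$ gives $8r^2/(\epsilon^2H_s)$, and each pair has been counted twice. $\square$

Taking $r\le k$ proves Theorem 2(ii).

For $k$-means we split the data into optimal centers and residuals, as in [3]. Fix an optimal $D^*$ and write $X=M+N$ with $M=D^*D^{*\prime}X$. The rows $M_i'$ of $M$ are the optimal centers, and $\|N\|_F^2=\mathrm{OPT}$. Let the columns of $V$ be an orthonormal basis for the span of the centers.

For a clustering $D$, write $P=DD'$, $Z=\mathbf I_n-P$ and $\kappa=\mathrm{cost}_X(D)\ge\mathrm{OPT}$. The matrix $P$ is symmetric and entrywise non-negative, with unit row sums. So for any $Y$ with rows $Y_i'$ and any symmetric $A$,
$$tr(ZYAY')=\tfrac12\sum_{i,j}P_{ij}(Y_i-Y_j)'A(Y_i-Y_j).\tag{7}$$
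Also $\|ZM\|_F\le\|ZX\|_F+\|N\|_F\le2\sqrt\kappa$.

**Lemma 5.** *For any weights and any $t>0$, with probability at least $1-6k/(mt^2)$, we have $|tr(NEN')|\le t\,\mathrm{OPT}$ and, for all $D$,*
$$\big|\mathrm{cost}_{XR'}(D)-\kappa\big|\le|tr(ZMEM')|+6t\kappa.$$

*Proof.* The difference of the two costs equals
$$tr(ZMEM')+2\,tr(ZMEN')+tr(NEN')-tr(PNEN').$$
Since $M=MVV'$, the second term has magnitude at most $4\sqrt\kappa\,\|V'EN'\|_F$. The fourth has magnitude at most $\sqrt k\,\|NEN'\|_F$. Eq.(2), with Minkowski's inequality for the trace, gives
$$\mathbb E\|V'EN'\|_F^2\le\frac{2k\,\mathrm{OPT}}m,\qquad\mathbb E\,(tr\,NEN')^2\le\frac{2\,\mathrm{OPT}^2}m,\qquad\mathbb E\|NEN'\|_F^2\le\frac{2\,\mathrm{OPT}^2}m.$$
By Markov's inequality, with the stated probability, $\|V'EN'\|_F\le t\sqrt{\mathrm{OPT}}$ and both $|tr(NEN')|$ and $\sqrt k\,\|NEN'\|_F$ are at most $t\,\mathrm{OPT}$. These events do not depend on $D$. $\square$

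*Proof of Theorem 2(i).* Apply Lemma 4 with $r=1$ and accuracy $\epsilon/8$ to every non-zero difference of two centers. If all these applications succeed, (7) gives $|tr(ZMEM')|\le\frac\epsilon8\|ZM\|_F^2\le\epsilon\kappa/2$ for every $D$. Lemma 5 with $t=\epsilon/12$ then gives (A) with $\tau=0$. The failure probability is
$$\mathcal O\Big(\frac{k^2}{m\epsilon^2H_s}+\frac{k^2}{m^2\epsilon^4}+\frac k{m\epsilon^2}\Big),$$
which is at most $\delta$ for large $C$. Replacing $\epsilon$ by $\epsilon/3$ gives (B). $\square$

### 3.3 Proof of Theorem 3

Above the threshold, a distance can absorb one collision between different features. Put $\beta=\eta/40$ and $\nu=s^2/m$. Since $s\le3/\epsilon$, we have $k\nu\le9\delta/C_\eta$. In particular, we may assume that $\nu$ is sufficiently small in terms of $\eta$.

**Bounding one distance.** Fix a unit vector $x$ in the span of the centers. By (1),
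$$s\,x'Ex=\sum_\pi\sigma_\pi\chi_\pi c_\pi,\qquad c_{\{(i,p),(j,q)\}}=2x_ix_j,\qquad\sum_\pi c_\pi^2\le2s^2.$$
We have $|c_\pi|\le1$ unless $i=j$ and $x_i^2>1/2$. In that case row $i$ of $V$ has squared norm above $1/2$, and there are at most $2k$ such rows. Except with probability $k\nu$, none of these features has two of its own copies collide. Call this event $\mathcal E$. It does not depend on $x$.

At most $2s^2/t^2$ pairs have $|c_\pi|>t$. A simple graph with more than $\binom g2$ edges contains a forest with $g$ edges, and all edges of such a forest collide with probability $m^{-g}$. Therefore
$$\Pr\Big(\text{more than }\tbinom g2\text{ pairs with }|c_\pi|>t\text{ collide}\Big)\le\frac{(2\nu/t^2)^g}{g!}.$$
Use this with $(t,g)$ equal to $(\beta/18,\,2)$, $(\nu^{1/4},\,4)$ and $(\nu^{1/2},\,\lfloor\nu^{-1/10}\rfloor)$. Each of the three probabilities is $\mathcal O_\eta(\nu^2)$. If $\mathcal E$ holds and none of these three events occurs, the pairs with $|c_\pi|>\sqrt\nu$ contribute at most
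$$1+6\cdot\beta/18+\nu^{-1/5}\nu^{1/4}\le1+2\beta/3$$
in magnitude.

By Lemma 3 with $r=1$, the sum over the remaining pairs has fourth moment at most $2\nu^2+60\nu^2$. Its magnitude exceeds $\beta/3$ with probability $\mathcal O_\eta(\nu^2)$. A union bound now shows that, except with probability $k\nu+\mathcal O_\eta(k^2\nu^2)$,
$$|x'Ex|\le\frac{1+\beta}s\|x\|^2\quad\text{for every difference }x\text{ of two centers}.\tag{8}$$

**Bounding all costs.** Combining (8) with $\|ZM\|_F^2\le4\kappa$ would lose a factor of four in the threshold. To avoid this, call a pair of centers *strained* if its difference $x$ has $|x'Ex|>\beta\|x\|^2/s$. By (2), a given center belongs to some strained pair with probability at most $2k\nu/\beta^2$.

Let $N_1$ keep the rows of $N$ whose center belongs to a strained pair, with all other rows zero. By Markov's inequality, $\|N_1\|_F\le\beta\sqrt{\mathrm{OPT}}$ except with probability $2k\nu/\beta^4$.

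If the centers of points $i$ and $j$ form a strained pair, then rows $i$ and $j$ of $X-N_1$ are those centers. By (7), for every $D$,
$$\tfrac12\sum_{(i,j)\text{ strained}}P_{ij}\|M_i-M_j\|^2\le\|Z(X-N_1)\|_F^2\le(1+\beta)^2\kappa.$$
Use (8) on the strained pairs and the bound $\beta/s$ on the others. This gives $|tr(ZMEM')|\le\big((1+\beta)^3+4\beta\big)\kappa/s$. Lemma 5 with $t=\beta/s$ then yields
$$\big|\mathrm{cost}_{XR'}(D)-\kappa\big|\le\epsilon_0\kappa,\qquad\epsilon_0=\frac{1+17\beta}s\le\epsilon.$$
This is (A) with $\tau=0$. The total failure probability is $\mathcal O_\eta(k\nu+k^2\nu^2)$, which is at most $\delta$ for large $C_\eta$.

**The optimal clustering.** On the same event, Lemma 5 gives $\mathrm{cost}_{XR'}(D^*)=\mathrm{OPT}+tr(NEN')\le(1+\beta/s)\mathrm{OPT}$. An optimal clustering of $XR'$ therefore has approximation factor at most
$$\frac{1+\beta/s}{1-\epsilon_0}\le1+\epsilon\,\frac{1+18\beta}{(1+\eta)(1-\eta/4)}\le1+\epsilon.$$
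This is (B). $\square$

## 4 A Counterexample for One Non-Zero per Feature

The failure of Theorem 1 in [1] can be seen directly. Let $k\ge3$ and $0<\zeta<1$, and take the $k+1$ points
$$e_1,\ \dots,\ e_{k-1},\quad10e_1,\quad(10+\zeta)e_1.$$
Merging the last two points costs $\zeta^2/2$, and every other clustering costs at least $1$.

CountSketch preserves the distance between the last two points exactly. It sends the first $k-1$ points to independent uniform choices among $2m$ signed basis vectors. Two of these images coincide with probability at least
$$1-\exp\Big(-\frac{(k-1)(k-2)}{4m}\Big).$$
In that case the embedded optimum is zero, and every clustering that attains it has approximation factor at least $2/\zeta^2$. For fixed $\epsilon,\delta$ and the dimension of [1], this probability tends to $1$ as $k$ grows, while $\zeta$ can be arbitrarily small.

The step that fails is Theorem 2(i) of [1]. It requires a subspace embedding with a number of rows linear in $k$, which CountSketch does not provide [6].

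## 5 Conclusion

For small $\epsilon,\delta$, large $d$ and $k\ge\max\{4,\log 2s\}$, an oblivious linear $k$-means embedding with $s\le(1-\eta)/\epsilon$ non-zeros per feature can improve on the dimension of CountSketch by a factor of order $\log 2s$, and by no more. Harmonic weights attain this factor. The dimension sought in [1], linear in $k$, becomes available at $\lceil(1+\eta)/\epsilon\rceil$ non-zeros per feature.

Our lower bound concerns the sparsity of an oblivious matrix. It does not apply to data-dependent or non-linear maps, and it is not a general lower bound on running time. We have not determined the optimal dimension for $k<\log 2s$ or above the threshold. In particular, we do not claim that the dimension in Theorem 3 is optimal.
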